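# A short proof of well-posedness for concave/convex saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the two main results of Caprari and Lucchetti in Euclidean spaces. The first is that a real valued concave/convex function with exactly one saddle point gives a well-posed problem under nonnegative convex additive perturbations that tend to zero uniformly on bounded sets. The second is that the solution–multiplier pair of a convex program with real valued data, if it exists and is unique, is the limit of the pairs of the programs obtained by vanishing linear and right-hand side perturbations. Both follow from one convexity inequality. Using the minimax theorem as well, we extend the first result to all concave/convex perturbations converging uniformly on bounded sets.

*Mathematics Subject Classification.* 49K40, 49K35, 90C31.

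*Key words and phrases.* Saddle point, well-posedness, duality gap, Lagrange multiplier.

## 1. Introduction

Let $X$ and $Y$ be nonempty closed convex subsets of Euclidean spaces, and let $Z=X\times Y$. We call $f:Z\to\mathbb R$ *concave/convex* if every $f(\cdot,y)$ is concave and upper semicontinuous and every $f(x,\cdot)$ is convex and lower semicontinuous. The problem $S(f)$ asks for a *saddle point*, that is, a point $(x,y)\in Z$ with
$$f(u,y)\le f(x,y)\le f(x,v)\qquad\forall (u,v)\in Z.$$

For $z=(x,y)$ and $w=(u,v)$ in $Z$, put
$$\alpha(x)=\inf_{v\in Y}f(x,v),\qquad \beta(y)=\sup_{u\in X}f(u,y),$$
$$\Delta(z,w)=f(u,y)-f(x,v),\qquad \omega(z)=\sup_{w\in Z}\Delta(z,w)=\beta(y)-\alpha(x).$$
Thus $\Delta$ is the Nikaidô–Isoda function [NI] and $\omega$ is the duality gap. Since $\Delta(z,z)=0$, we have $\omega\ge0$. A subscript $n$ denotes the same objects for a function $f_n$, and $\xrightarrow{UB}$ denotes uniform convergence on bounded sets. Two facts are immediate from the definitions:

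- $z$ is a saddle point if and only if $\Delta(z,w)\le0$ for all $w$, that is, $\omega(z)=0$;
- if $f$ is concave/convex, then every $\Delta(\cdot,w)$ is convex and lower semicontinuous.

The next notion is that of Caprari and Lucchetti [CL, Definition 1.3], written for one sequence of perturbations at a time. It builds on work of Cavazzuti and Morgan [CM] and of Zolezzi [Zo].

**Definition 1.1.** The problem $S(f)$ is *well-posed along* $\{f_n\}$ if:

1. $f$ has exactly one saddle point $\bar z$;
2. eventually $\inf\omega_n<+\infty$, that is, $\alpha_n\not\equiv-\infty$ and $\beta_n\not\equiv+\infty$;
3. $\omega_n(z_n)-\inf\omega_n\to0$ implies $z_n\to\bar z$.

The paper [CL] culminates in its Theorems 4.3 and 4.4, which are Theorems 3.1 and 3.2 below. There, the first is obtained from the Kuratowski convergence of $\omega_n$ and a stability lemma for convex minimization. The second is obtained from the subdifferential of the value function, a differentiability theorem of Rockafellar [Ro, Theorem 35.8], and an upper semicontinuity result for subdifferentials. We replace both arguments by the proof of Theorem 2.1, which uses only convexity and the Bolzano–Weierstrass theorem. The characterization by level sets in [CL, Section 2] is a separate matter, neither used nor reproved here.

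Pulling a sequence back towards the solution along segments is an old device. For minimum problems it appears in [HP, Lemma 2] and [CL, Lemma 4.1]. The closest argument we know is that of Dey, Gibali and Reich [DGR, Theorem 8], who rescale a sequence and reach a contradiction to show that uniqueness implies well-posedness for a class of finite dimensional equilibrium problems. See also [FHY] for variational inequalities, and [AW, AAW] for the general convergence theory of saddle functions.

We claim neither that device nor priority for the convergence principle in Theorem 2.1. The simplification comes from three choices.

- We keep the test point $w$ fixed, so no convergence of $\omega_n$ has to be proved.
- We rescale by $1/(1+\|z_n-\bar z\|)$, so bounded and unbounded sequences are treated at once, with no argument by contradiction.
- We treat a convex program through its Lagrangian, so no regularity of the value function is needed.

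## 2. Convergence of approximate saddle points

**Theorem 2.1.** *Let $f,f_n$ be concave/convex on $Z$, with $f_n\xrightarrow{UB}f$, and let $f$ have exactly one saddle point $\bar z$. Suppose that $z_n\in Z$ satisfy*
$$\limsup_{n}\Delta_n(z_n,w)\le0\qquad\forall w\in Z,\tag{1}$$
*as is the case when $\omega_n(z_n)\to0$. Then $z_n\to\bar z$.*

*Proof.* Set
$$t_n=\frac1{1+\|z_n-\bar z\|},\qquad c_n=(1-t_n)\bar z+t_nz_n\in Z,$$
so that $\|c_n-\bar z\|=1-t_n<1$. Fix $w\in Z$. Uniform convergence on bounded sets, followed by convexity, gives
$$\Delta(c_n,w)=\Delta_n(c_n,w)+o(1)\le\max\{\Delta_n(\bar z,w),\,\Delta_n(z_n,w)\}+o(1).$$
The right-hand side has upper limit at most $0$, by (1) and because $\Delta_n(\bar z,w)\to\Delta(\bar z,w)\le0$. By lower semicontinuity, every cluster point $c$ of $\{c_n\}$ satisfies $\Delta(c,w)\le0$. As $w$ is arbitrary, $c$ is a saddle point, so $c=\bar z$. The bounded sequence $\{c_n\}$ therefore converges to $\bar z$. Hence $t_n\to1$, which says that $z_n\to\bar z$. □

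## 3. Additive perturbations and convex programming

We start with [CL, Theorem 4.3], where $X$ and $Y$ are whole Euclidean spaces. The proof is the same for closed convex sets.

**Theorem 3.1.** *Let $f$ be concave/convex on $Z$, with exactly one saddle point $\bar z=(\bar x,\bar y)$. Let $g_n:Y\to\mathbb R$ and $h_n:X\to\mathbb R$ be convex, lower semicontinuous and nonnegative, with $g_n,h_n\xrightarrow{UB}0$. Then $S(f)$ is well-posed along*
$$f_n(x,y)=f(x,y)+g_n(y)-h_n(x).$$

*Proof.* The functions $f_n$ are concave/convex, and $f_n\xrightarrow{UB}f$. For every $w=(u,v)$,
$$\Delta_n(\bar z,w)=\Delta(\bar z,w)-h_n(u)-g_n(v)+g_n(\bar y)+h_n(\bar x)\le g_n(\bar y)+h_n(\bar x).$$
Thus $0\le\inf\omega_n\le g_n(\bar y)+h_n(\bar x)\to0$, which gives condition 2. It also shows that $\omega_n(z_n)-\inf\omega_n\to0$ implies $\omega_n(z_n)\to0$, so condition 3 follows from Theorem 2.1. □

Next, let $\varphi:\mathbb R^d\to\mathbb R$ be convex, let $\psi:\mathbb R^d\to\mathbb R^l$ have convex components, and let $L:\mathbb R^d\to\mathbb R^k$ be linear. Consider the program
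$$\mathbf P(p,a,b)\qquad\text{minimize }\ \varphi(x)-\langle p,x\rangle\quad\text{subject to }\ \psi(x)\le a,\ \ Lx=b,$$
and call its value $V$. Take $X=\mathbb R^d$ and $Y=\mathbb R^l_+\times\mathbb R^k$. For $y=(\lambda,\mu)\in Y$, let
$$f(x,y)=\langle p,x\rangle-\varphi(x)-\langle\lambda,\psi(x)-a\rangle-\langle\mu,Lx-b\rangle\tag{2}$$
be the negative of the Lagrangian. As usual, $y$ is a *Lagrange multiplier* if $V$ is finite and equals the infimum over $x$ of the Lagrangian, that is, $\beta(y)=-V$. The opposite sign convention for multipliers would not affect what follows.

We recall why the solution–multiplier pairs are exactly the saddle points of (2). The value $\alpha(x)$ is $\langle p,x\rangle-\varphi(x)$ for feasible $x$ and $-\infty$ otherwise. Hence
$$\alpha(x)\le\sup\alpha=-V\le\beta(y).$$
So $\omega(x,y)=0$ if and only if $V$ is finite and both inequalities are equalities, that is, $x$ is a solution and $y$ is a multiplier.

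We can now prove [CL, Theorem 4.4]. The assumptions made there that $\varphi$ is coercive and $L$ is onto are not used.

**Theorem 3.2.** *Suppose that $\mathbf P(p,a,b)$ has exactly one solution–multiplier pair $(\bar x,\bar y)$. Let $(p_n,a_n,b_n)\to(p,a,b)$, and let $(x_n,y_n)$ be a solution–multiplier pair of $\mathbf P(p_n,a_n,b_n)$. Then $(x_n,y_n)\to(\bar x,\bar y)$.*

*Proof.* Let $f_n$ be the function (2) for $\mathbf P(p_n,a_n,b_n)$. The functions $f,f_n$ are concave/convex, since $\lambda\ge0$ and real valued convex functions on $\mathbb R^d$ are continuous. Moreover,
$$f_n(x,y)-f(x,y)=\langle p_n-p,x\rangle+\langle\lambda,a_n-a\rangle+\langle\mu,b_n-b\rangle\xrightarrow{UB}0.$$
The only saddle point of $f$ is $(\bar x,\bar y)$, and $\omega_n(x_n,y_n)=0$. Theorem 2.1 applies. □

## 4. General concave/convex perturbations

The two proofs are now complete. We add that the special form of the perturbations in Theorem 3.1 is unnecessary.

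Only here do we need the minimax theorem [Si], in the following form: *a concave/convex function on a product of two nonempty compact convex sets has a saddle point.* (Sion's theorem gives $\sup\alpha=\inf\beta$, and both extrema are attained by semicontinuity.) Solving on a compact set and then removing the restriction by convexity is a standard technique; a recent instance is in [MH].

**Theorem 4.1.** *Let $f,f_n$ be concave/convex on $Z$, with $f_n\xrightarrow{UB}f$, and let $f$ have exactly one saddle point $\bar z=(\bar x,\bar y)$. Then $f_n$ has a saddle point for all large $n$, and $S(f)$ is well-posed along $\{f_n\}$.*

*Proof.* Let $z_n=(x_n,y_n)$ be a saddle point of the restriction of $f_n$ to
$$Z_n=\{(x,y)\in Z:\ \|x-\bar x\|\le n,\ \|y-\bar y\|\le n\}.$$
Each $w\in Z$ eventually belongs to $Z_n$, and then $\Delta_n(z_n,w)\le0$. So (1) holds, and $z_n\to\bar z$ by Theorem 2.1.

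For large $n$ we thus have $\|x_n-\bar x\|<n$ and $\|y_n-\bar y\|<n$. Then $x_n$ is a local maximizer of the concave function $f_n(\cdot,y_n)$ on $X$, hence a global one. Likewise $y_n$ minimizes $f_n(x_n,\cdot)$ on $Y$. So $z_n$ is a saddle point of $f_n$ on $Z$, and $\inf\omega_n=0$. This gives condition 2 of Definition 1.1, and Theorem 2.1 gives condition 3. □

In particular, under the uniqueness assumption of Theorem 3.2, the programs $\mathbf P(p_n,a_n,b_n)$ do have solution–multiplier pairs for large $n$.

**Remark 4.1.** Theorem 4.1 conflicts with [CL, Example 4.1]. That example takes $f(x,y)=xy$ and $f_n(x,y)=xy+\frac1n x(y-1)$ on $\mathbb R\times\mathbb R$, and asserts that $\omega_n\equiv+\infty$. The assertion is incorrect. Indeed,
$$f_n(x,y)=\frac{x\,((n+1)y-1)}{n}$$
vanishes on the lines $x=0$ and $y=\frac1{n+1}$. Hence $\omega_n\big(0,\frac1{n+1}\big)=0$, and these saddle points converge to $(0,0)$, as Theorem 4.1 predicts.
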